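# A short proof of the parametric rate for the Laguerre–Fourier estimator of the Gerber–Shiu function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dussap (2022) bounded the mean integrated squared error of the Laguerre–Fourier estimator of the Gerber–Shiu function in the compound Poisson model, and deduced the parametric rate on Sobolev–Laguerre spaces. We give a short proof of these results for the same estimator. As in that work, we assume the safety loading condition, integrability conditions on the penalty, and a truncation level between the loss ratio and 1. The main step is a pathwise inequality for the empirical Lundberg root, obtained by concavity. The only probabilistic computation left is the variance of a compound Poisson sum. The constants are explicit and, for a positive discount rate, the moment assumption is weaker than the original one.

**MSC2020 subject classifications:** Primary 62G05, 62P05; secondary 91G70.

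**Keywords and phrases:** Gerber–Shiu function, Lundberg equation, projection estimator, Laguerre basis, parametric rate.

## 1. Introduction

### 1.1. The statistical problem

In the compound Poisson model, an insurer who starts with capital $u\ge 0$ and collects premiums at rate $c>0$ holds at time $t$ the reserve
$$U_t=u+ct-\sum_{i=1}^{N_t}X_i .$$
The claims $X_i$ are independent copies of a positive variable $X$ with density $f$ and mean $\mu$. They are independent of the Poisson process $(N_t)$, whose intensity is $\lambda>0$. Ruin occurs at time $\tau(u):=\inf\{t\ge0 \mid U_t<0\}$.

**Assumption 1** (safety loading). The loss ratio $\theta:=\lambda\mu/c$ satisfies $\theta<1$.

Given a discount rate $\delta\ge0$ and a measurable penalty $w\ge0$, the function of Gerber and Shiu (1998) is
$$\phi(u):=\mathbb E\big[e^{-\delta\tau(u)}\,w(U_{\tau(u)-},|U_{\tau(u)}|)\,\mathbf 1_{\tau(u)<\infty}\big].$$
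For $w=1$, it is the ruin probability if $\delta=0$, and the Laplace transform of the ruin time if $\delta>0$.

**Observations and goal.** The data are $(N_T;X_1,\dots,X_{N_T})$ for a fixed $T>0$. We know $c$, $\delta$ and $w$, but neither $\lambda$ nor $f$. An estimator of $\phi$ is judged by its mean integrated squared error (MISE) on $\mathbb R_+$.

Shimizu (2011, 2012) estimated $\phi$ by regularized Laplace inversion. Zhang and Su (2018) expanded it on the Laguerre basis and obtained error bounds in probability. Dussap (2022) kept this basis and computed the coefficients in the Fourier domain. His main result is a MISE bound whose variance term is of order $1/T$ in every dimension (his Theorem 2.5 and Corollary 2.7), which gives the parametric rate (his Theorem 4.2). We know of no other proof of this bound.

The difficulty lies in the case $\delta>0$. The estimator then involves an estimate $\hat\rho$ of the root $\rho$ of the Lundberg equation, computed from the same data. Asymptotic normality results for such roots are available (see Irie and Shimizu, 2024, Appendix A.3), but they do not bound the MISE. Dussap proceeds in four steps:

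1. he controls the empirical Laplace transform uniformly, using the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990);
2. he bounds the central moments of the Poisson law by a recursion;
3. he deduces bounds on the higher moments of $\hat\rho-\rho$, of which the eighth is needed;
4. he separates $\hat\rho$ from the rest of the sample by a Hölder inequality with three factors.

We replace these steps with two observations on the error $D:=\sup_{t\ge0}|e^{-\hat\rho t}-e^{-\rho t}|$ in the exponential weight.

- By concavity, $\delta D$ is at most the error in the empirical Lundberg equation at the single, deterministic point $\rho$. That error is a centered compound Poisson sum.
- Since $D\le1$, any $Z\ge0$ satisfies $DZ\le|Z-\mathbb EZ|+D\,\mathbb EZ$. The right-hand side contains no product of random quantities, so the dependence between $\hat\rho$ and the sample plays no role.

Second moments are therefore enough. We recover Dussap's bounds, with explicit constants and a weaker moment condition when $\delta>0$.

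Several ingredients are not ours. The estimator, the variance computation for known $\rho$, and Proposition 2.1 come from Dussap (2022); we only shorten the proof of that proposition. Splitting the error into a term with known $\rho$ and a plug-in term goes back to Zhang and Su (2018). Locating the root of a monotone estimating equation by evaluating the equation at fixed points is a classical device (van der Vaart, 1998, Lemma 5.10). We do not treat the Laguerre deconvolution estimators that Dussap studies for comparison.

**Outline of the paper.** Section 1.2 collects the facts we need on $\phi$. Section 2 defines the estimator and states the risk bounds, Section 3 deduces the rate, and Section 4 concludes. The proofs are in Section 5.

### 1.2. Notations and preliminaries on the Gerber–Shiu function

- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2$. Functions on $\mathbb R_+$ are extended by zero to $\mathbb R$.
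- $\mathcal Fv(\xi):=\int e^{i\xi x}v(x)\,dx$ is the Fourier transform, extended to $L^2$ in the usual way.
- For a function $k$ of the claim size, we set $\nu k:=\lambda\,\mathbb E[k(X)]$ and $\hat\nu k:=\frac1T\sum_{i=1}^{N_T}k(X_i)$.

Suppose that $\mathbb E[k(X)^2]<\infty$. Conditioning on $N_T$ shows that $\hat\nu k$ has mean $\nu k$ and variance $\frac\lambda T\big(\operatorname{Var}k(X)+\mathbb E[k(X)]^2\big)$. In other words,
$$\mathbb E\big[(\hat\nu k-\nu k)^2\big]=\frac\lambda T\,\mathbb E[k(X)^2].\tag{1}$$

For $s\ge0$, let
$$\Lambda(s):=\lambda\,\mathbb E[1-e^{-sX}],\qquad \hat\Lambda(s):=\frac1T\sum_{i=1}^{N_T}(1-e^{-sX_i}).$$
If $\delta=0$, we set $\rho=\hat\rho=0$. If $\delta>0$, we define $\rho,\hat\rho>0$ by the Lundberg equation and its empirical version:
$$c\rho=\delta+\Lambda(\rho),\qquad c\hat\rho=\delta+\hat\Lambda(\hat\rho).\tag{2}$$
Each has exactly one positive solution, whatever the sample. Indeed, $cs-\Lambda(s)$ and $cs-\hat\Lambda(s)$ are continuous and convex, vanish at $0$, and tend to $+\infty$.

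**Assumption 2.** The function $\omega(x):=\int_x^\infty w(x,y-x)f(y)\,dy$ satisfies $\int_0^\infty(1+x)\,\omega(x)\,dx<\infty$.

We take one result from risk theory, which is also the starting point of the original proof.

**Theorem 1.1** (Gerber and Shiu (1998)). *Under Assumptions 1 and 2, let*
$$g(u):=\frac\lambda c\int_u^\infty e^{-\rho(y-u)}f(y)\,dy,\qquad h(u):=\frac\lambda c\int_u^\infty e^{-\rho(x-u)}\omega(x)\,dx .$$
*Then $\phi$ solves the renewal equation $\phi=\phi*g+h$, and is given by the series $\phi=h+g*h+g*g*h+\cdots$.*

We have $0\le g(u)\le\frac\lambda c\mathbb P[X>u]$ and $0\le h(u)\le\frac\lambda c\int_u^\infty\omega$. Thus $g$ and $h$ are bounded and integrable, and $\|g\|_{L^1}\le\theta$. By Young's inequality, the series converges in $L^1$ and in $L^2$. Taking Fourier transforms gives
$$\mathcal F\phi=\mathcal Fh+\mathcal Fg\,\mathcal F\phi,\qquad |\mathcal Fg|\le\|g\|_{L^1}\le\theta,\qquad|\mathcal F\phi|\le\frac{\|h\|_{L^1}}{1-\theta}.\tag{3}$$

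## 2. The Laguerre–Fourier estimator

Let $\psi_k(x):=\sqrt2\,L_k(2x)e^{-x}$, where $L_k$ is the Laguerre polynomial of degree $k\ge0$. These functions form an orthonormal basis of $L^2(\mathbb R_+)$. For $v\in L^2(\mathbb R_+)$ and $m\ge1$, we write $v_m$ for the orthogonal projection of $v$ on $\operatorname{Span}(\psi_0,\dots,\psi_{m-1})$.

Fix a truncation level $\theta_0<1$, and let $[z]:=z\,\mathbf 1_{|z|\le\theta_0}$ for $z\in\mathbb C$. Given approximations $\gamma,\eta\in L^2(\mathbb R_+)$ of $g$ and $h$, the first identity in (3) suggests approximating $\phi$ by
$$\Phi_m(\gamma,\eta):=\sum_{k=0}^{m-1}\frac1{2\pi}\Big\langle\frac{\mathcal F\eta}{1-[\mathcal F\gamma]},\mathcal F\psi_k\Big\rangle\,\psi_k .$$

**Proposition 2.1.** *Suppose that Assumptions 1 and 2 hold and that $\theta<\theta_0<1$. For all $\gamma,\eta\in L^2(\mathbb R_+)$ and $m\ge1$,*
$$\|\phi-\Phi_m(\gamma,\eta)\|^2\le\|\phi-\phi_m\|^2+\frac{2}{(1-\theta_0)^2}\Big(\|h-\eta\|^2+B^2\|g-\gamma\|^2\Big),$$
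*where $B:=\dfrac{\|h\|_{L^1}}{1-\theta}\max\Big(1,\dfrac{\|g\|_{L^1}}{\theta_0-\theta}\Big)$.*

To estimate $g$ and $h$, we introduce for $s\ge0$ the kernels
$$G_s(y,u):=e^{-s(y-u)}\,\mathbf 1_{u<y},\qquad H_s(y,u):=\mathbf 1_{u<y}\int_u^ye^{-s(x-u)}w(x,y-x)\,dx.\tag{4}$$
We let $\nu$ and $\hat\nu$ act on the variable $y$, so that the result is a function of $u\ge0$. By Tonelli's theorem, $g=\frac1c\nu G_\rho$ and $h=\frac1c\nu H_\rho$. The empirical counterparts are
$$\hat g:=\frac1c\,\hat\nu G_{\hat\rho},\qquad\hat h:=\frac1c\,\hat\nu H_{\hat\rho}.$$
We have $\|G_0(X,\cdot)\|^2=X$, and we set
$$W(X):=\|H_0(X,\cdot)\|^2=\int_0^X\Big(\int_u^Xw(x,X-x)\,dx\Big)^2du .$$

**Assumption 3.** $\mathbb E[W(X)]<\infty$.

Under this assumption, $\hat g$ and $\hat h$ belong to $L^2(\mathbb R_+)$ almost surely. Their Laguerre coefficients are exactly the estimated coefficients (12) and (13) of Dussap (2022). His estimators of $g$ and $h$ are therefore the projections $\hat g_{m_2}$ and $\hat h_{m_3}$, and the Laguerre–Fourier estimator is
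$$\hat\phi_{m_1,m_2,m_3}:=\Phi_{m_1}(\hat g_{m_2},\hat h_{m_3}).$$

**Theorem 2.2.** *Suppose that Assumptions 1, 2 and 3 hold, and let*
$$\Gamma:=1\quad\text{if }\delta=0,\qquad\Gamma:=\bigg(2+\sqrt{\frac{\lambda\theta}{(1-\theta)\delta}}\bigg)^2\quad\text{if }\delta>0 .$$
*For all $T>0$ and $m_2,m_3\ge1$,*
$$\begin{aligned}
\mathbb E\|g-\hat g_{m_2}\|^2&\le\|g-g_{m_2}\|^2+\frac{\Gamma\lambda}{c^2T}\,\mathbb E[X],\\
\mathbb E\|h-\hat h_{m_3}\|^2&\le\|h-h_{m_3}\|^2+\frac{\Gamma\lambda}{c^2T}\,\mathbb E[W(X)].
\end{aligned}$$

**Remark 2.3.** This contains Theorem 2.5 of Dussap (2022). For $\delta=0$ the bounds are the same. For $\delta>0$, put $z:=1/((1-\theta)\delta)$. Then $\Gamma\le5(1+\lambda z)\le5(1+\lambda)(1+z^2)$. Hence, for $V=X$ or $V=W(X)$,
$$\frac{\Gamma\lambda}{c^2T}\,\mathbb E[V]\le\frac{C(\lambda)}{c^2T}\bigg(\mathbb E[V]+\frac{\mathbb E[V^2]^{1/2}}{(1-\theta)^2\delta^2}\bigg),\qquad C(\lambda):=5\lambda(1+\lambda)=\mathcal O(\lambda^2).$$
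The right-hand side is the original variance term. The original theorem also assumes $\mathbb E[W(X)^2]<\infty$ when $\delta>0$, which we do not need. For the Laplace transform of the ruin time, $W(X)=X^3/3$, so a third moment of the claims suffices instead of a sixth.

Inserting Theorem 2.2 into Proposition 2.1 gives an explicit form of Corollary 2.7 of Dussap (2022).

**Corollary 2.4.** *Suppose that Assumptions 1, 2 and 3 hold and that $\theta<\theta_0<1$. For all $T>0$ and $m_1,m_2,m_3\ge1$,*
$$\begin{aligned}
\mathbb E\|\phi-\hat\phi_{m_1,m_2,m_3}\|^2\le\|\phi-\phi_{m_1}\|^2+\frac2{(1-\theta_0)^2}\bigg(&B^2\|g-g_{m_2}\|^2+\|h-h_{m_3}\|^2\\
&+\frac{\Gamma\lambda}{c^2T}\Big(B^2\,\mathbb E[X]+\mathbb E[W(X)]\Big)\bigg).
\end{aligned}$$

## 3. Convergence rate on Sobolev–Laguerre spaces

For $s>0$, the Sobolev–Laguerre space $\mathrm W^s(\mathbb R_+)$ consists of the functions $v\in L^2(\mathbb R_+)$ with $\sum_kk^s\langle v,\psi_k\rangle^2<\infty$ (Bongioanni and Torrea, 2009; Comte and Genon-Catalot, 2015). Such a function satisfies
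$$\|v-v_m\|^2=\sum_{k\ge m}\langle v,\psi_k\rangle^2\le m^{-s}\sum_{k\ge0}k^s\langle v,\psi_k\rangle^2 .$$
Applying this to the three bias terms of Corollary 2.4, we obtain Theorem 4.2 of Dussap (2022).

**Theorem 3.1.** *Suppose that Assumptions 1, 2 and 3 hold and that $\theta<\theta_0<1$. If $\phi\in\mathrm W^{s_1}(\mathbb R_+)$, $g\in\mathrm W^{s_2}(\mathbb R_+)$ and $h\in\mathrm W^{s_3}(\mathbb R_+)$, and if $m_i\ge(cT)^{1/s_i}$ for $i=1,2,3$, then*
$$\mathbb E\|\phi-\hat\phi_{m_1,m_2,m_3}\|^2\le\frac C{cT},$$
*where $C$ depends neither on $T$ nor on the dimensions $m_i$.*

## 4. Conclusion

The risk of the Laguerre–Fourier estimator can be bounded using only second moments of compound Poisson sums. Concavity reduces the error on the Lundberg root to one such sum, and the bound $D\le1$ makes its dependence on the sample harmless. This is also why Assumption 3, originally sufficient only for $\delta=0$, covers every discount rate.

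## 5. Proofs

*Proof of Proposition 2.1.* Let $R:=\mathcal F\eta/(1-[\mathcal F\gamma])$. By (3),
$$(1-[\mathcal F\gamma])(R-\mathcal F\phi)=(\mathcal F\eta-\mathcal Fh)+([\mathcal F\gamma]-\mathcal Fg)\,\mathcal F\phi .$$
Where $|\mathcal F\gamma|\le\theta_0$, the truncation has no effect. Elsewhere, $|[\mathcal F\gamma]-\mathcal Fg|\le\|g\|_{L^1}$ while $|\mathcal F\gamma-\mathcal Fg|\ge\theta_0-\theta$. In both cases, the last term has modulus at most $B|\mathcal F\gamma-\mathcal Fg|$. Therefore
$$(1-\theta_0)\,|R-\mathcal F\phi|\le|\mathcal F(\eta-h)|+B\,|\mathcal F(\gamma-g)| .$$
The functions $\mathcal F\psi_k/\sqrt{2\pi}$ are orthonormal, so Bessel's inequality and Plancherel's theorem give
$$\|\Phi_m(\gamma,\eta)-\phi_m\|^2\le\frac1{2\pi}\|R-\mathcal F\phi\|^2\le\frac2{(1-\theta_0)^2}\Big(\|\eta-h\|^2+B^2\|\gamma-g\|^2\Big).$$
We conclude by Pythagoras' theorem. $\square$

### 5.1. Proof of Theorem 2.2

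Recall that $D=\sup_{t\ge0}|e^{-\hat\rho t}-e^{-\rho t}|\le1$.

**Lemma 5.1.** *Under Assumption 1, if $\delta>0$, then*
$$D\le\Big|\frac\rho{\hat\rho}-1\Big|\le\frac{|\hat\Lambda(\rho)-\Lambda(\rho)|}\delta\qquad\text{and}\qquad\mathbb E[D^2]\le\frac\theta{(1-\theta)\,\delta T}.$$

*Proof.* Let $a:=\rho/\hat\rho$. The function $x\mapsto1-e^{-x}$ is increasing, concave and zero at the origin. Hence, for every $t\ge0$,
$$1-e^{-\rho t}\quad\text{lies between}\quad1-e^{-\hat\rho t}\quad\text{and}\quad a\,(1-e^{-\hat\rho t}).\tag{5}$$
The two endpoints are at most $|a-1|$ apart, so $D\le|a-1|$.

Since $c\rho=a\,c\hat\rho$, the equations (2) give
$$\Lambda(\rho)-\hat\Lambda(\rho)=(a-1)\,\delta+\big(a\hat\Lambda(\hat\rho)-\hat\Lambda(\rho)\big).$$
By (5) at the points $t=X_i$, the last bracket is nonnegative if $a\ge1$ and nonpositive if $a\le1$. The two terms on the right cannot cancel, so $|a-1|\,\delta\le|\hat\Lambda(\rho)-\Lambda(\rho)|$.

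Now (1), applied to $k(y)=1-e^{-\rho y}\in[0,1]$, yields
$$\mathbb E[D^2]\le\frac{\lambda\,\mathbb E[(1-e^{-\rho X})^2]}{\delta^2T}\le\frac{\Lambda(\rho)}{\delta^2T}.\tag{6}$$
Finally, $\Lambda(\rho)\le\lambda\mu\rho=\theta c\rho=\theta(\delta+\Lambda(\rho))$, that is, $\Lambda(\rho)\le\theta\delta/(1-\theta)$. $\square$

*Proof of Theorem 2.2.* Let $(v,\hat v,K)$ stand for either $(g,\hat g,G)$ or $(h,\hat h,H)$, and set
$$\sigma^2:=\frac\lambda T\,\mathbb E\|K_0(X,\cdot)\|^2 .$$
Thus $\sigma^2$ equals $\frac\lambda T\mathbb E[X]$ or $\frac\lambda T\mathbb E[W(X)]$, and is finite. By orthogonal projection, $\|v-\hat v_m\|^2\le\|v-v_m\|^2+\|\hat v-v\|^2$. Since $c(\hat v-v)=\hat\nu K_{\hat\rho}-\nu K_\rho$, it suffices to prove that
$$\mathbb E\|\hat\nu K_{\hat\rho}-\nu K_\rho\|^2\le\Gamma\sigma^2.\tag{7}$$

Because $w\ge0$, the definitions (4) show that $0\le K_s\le K_0$ for all $s\ge0$, and that $|K_{\hat\rho}-K_\rho|\le D\,K_0$. For a deterministic $s\ge0$, we apply (1) to $K_s(\cdot,u)$ and integrate over $u$:
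$$\mathbb E\|\hat\nu K_s-\nu K_s\|^2=\frac\lambda T\,\mathbb E\|K_s(X,\cdot)\|^2\le\sigma^2.\tag{8}$$
If $\delta=0$, then $\hat\rho=\rho=0$ and this is (7).

Let $\delta>0$. Using $D\le1$ in the second line, we have for almost every $u$:
$$\begin{aligned}
|\hat\nu K_{\hat\rho}-\nu K_\rho|&\le|\hat\nu K_\rho-\nu K_\rho|+D\,\hat\nu K_0\\
&\le|\hat\nu K_\rho-\nu K_\rho|+|\hat\nu K_0-\nu K_0|+D\,\nu K_0 .
\end{aligned}$$
The function $\nu K_0$ is deterministic, and $\|\nu K_0\|^2\le\lambda^2\,\mathbb E\|K_0(X,\cdot)\|^2=\lambda T\sigma^2$ by Jensen's inequality. The triangle inequality in $L^2(\mathbb P\otimes du)$ and (8) then give
$$\big(\mathbb E\|\hat\nu K_{\hat\rho}-\nu K_\rho\|^2\big)^{1/2}\le\sigma\Big(2+\sqrt{\lambda T\,\mathbb E[D^2]}\Big).\tag{9}$$
By Lemma 5.1, the right-hand side is at most $\sigma\sqrt\Gamma$. This proves (7). $\square$

**Remark 5.2.** The constant $\Gamma$, like the original one, is unbounded as $\delta\downarrow0$. This can be avoided if $\mathbb E[X^2]<\infty$. The last line of the proof of Lemma 5.1 gives $c\rho\le\delta/(1-\theta)$. Using $1-e^{-\rho X}\le\rho X$ in (6), we get
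$$\mathbb E[D^2]\le\frac{\lambda\,\mathbb E[X^2]}{c^2(1-\theta)^2T}.$$
By (9), Theorem 2.2 and Corollary 2.4 then hold for all $\delta\ge0$ with $\Gamma$ replaced by $\Big(2+\frac{\lambda\,\mathbb E[X^2]^{1/2}}{c(1-\theta)}\Big)^2$, which does not depend on $\delta$.
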